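# Policy Gradients for Cumulative Prospect Theory with Infinite Horizons and Singular Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a policy gradient theorem for the Cumulative Prospect Theory (CPT) value of an infinite-horizon discounted return, as conjectured by Lepel and Barakat. It holds on Borel state and action spaces and covers the Tversky–Kahneman and Prelec weights without regularization. Its condition on the weights is exact: whenever the condition fails, some two-action problem has an infinite derivative. Building on the theorem, we give a gradient estimator that is minimax optimal in the sample size at finite horizon, and a variance-reduced algorithm. For weights with endpoint exponent $\eta$, the algorithm finds an $\varepsilon$-stationary policy with $\tilde O(\varepsilon^{-1-\max\{2,1/\eta\}})$ trajectories. For $\eta\le1/2$, this exponent is optimal among black-box methods. For Prelec weights, $\exp((1+o(1))\log^{1/\eta}(1/\varepsilon))$ trajectories are necessary and sufficient.

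## 1 Introduction

Cumulative Prospect Theory (Tversky & Kahneman, 1992) describes agents who value gains and losses separately and distort their probabilities. Such agents react strongly to rare events. The standard weight functions express this through infinite slopes at probabilities $0$ and $1$.

Prashanth et al. (2016) brought CPT to reinforcement learning (RL). Lepel & Barakat (2026) proved a policy gradient (PG) theorem for it, with finitely many states, actions and time steps. They also obtained an $\tilde O(\varepsilon^{-4})$ sample complexity for weights with two bounded derivatives. They conjectured a discounted version of their theorem, and left open continuous spaces, average rewards and the standard singular weights.

**Contributions.** We address these four questions.

**(i) Policy gradient theorem.** We prove the discounted theorem for Borel spaces, history-dependent policies and Hölder utilities (Theorem 2). It covers every inverse-S-shaped weight that is $C^1$ on $(0,1)$, however steep at the endpoints. The return need not have a density.

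**(ii) Necessity.** The conditions on the weights cannot be weakened, at finite or infinite horizon (Theorem 3). For the average reward, no such theorem holds unless the weight is the identity (Proposition 4).

**(iii) Algorithm and sample complexity.** We determine the minimax rate of gradient estimation under singular weights and give dimension-free bounds for finding stationary policies (Proposition 7, Theorem 9). The fitted model of Tversky and Kahneman needs at most $\tilde O(\varepsilon^{-3})$ trajectories, also at infinite horizon.

**(iv) Lower bounds.** Stronger singularities provably cost more, and Prelec weights admit no polynomial guarantee (Theorem 10).

**Closest related work.** Our formula is a centered, infinite-horizon form of that of Lepel & Barakat (2026), whose proof differentiates a finite sum over trajectories. Vijayan & Prashanth (2021) and Pachal et al. (2025) treat smooth distortions in episodic problems. Yu et al. (2024) give a series for the gradient of the discounted return distribution in finite MDPs and apply it to coherent risk measures. Section 5 has further comparisons.

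## 2 From Finite-Horizon to Discounted CPT-RL

### 2.1 MDPs, CPT and Notation

**Markov Decision Process (MDP).** The state and action spaces are standard Borel. Rewards $r_t=r(s_t,a_t)$ lie in $[-r_{\max},r_{\max}]$. The return is $R=\sum_{t<H}\gamma^tr_t$, where either $H<\infty$ and $\gamma\in(0,1]$, or $H=\infty$ and $\gamma\in(0,1)$. We put $R_{\max}=r_{\max}\sum_{t<H}\gamma^t$.

**Policies.** Given the history $h_t=(s_0,a_0,\dots,s_t)$, the action has density $\pi_\theta(\cdot|h_t)$ with respect to a fixed $\sigma$-finite measure, where $\theta\in\mathbb R^d$. The law of the trajectory $\tau$ is $\mathbb P_\theta$, and the score is $\psi_t=\nabla_\theta\log\pi_\theta(a_t|h_t)$.

**Weight functions.** A weight is a continuous nondecreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Write $\underline p=\min\{p,1-p\}$. The weights of Tversky & Kahneman (1992), Goldstein & Einhorn (1987) and Prelec (1998) are, for $\eta\in(0,1)$ and $c>0$,
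$$\frac{p^\eta}{(p^\eta+(1-p)^\eta)^{1/\eta}},\qquad \frac{cp^\eta}{cp^\eta+(1-p)^\eta},\qquad e^{-(\log(1/p))^\eta}.$$
In the first family we take $\eta\ge0.3$, since monotonicity fails below about $0.28$ (Ingersoll, 2008). We say that $w$ has *power type* $\eta$ if $w'(p)\asymp\underline p^{\,\eta-1}$ on $(0,1)$. The first two families have this type.

### 2.2 Problem Formulation

Let $u^+,u^-\ge0$ be the gain and loss utilities, and let $S^\pm_\theta(z)=\mathbb P_\theta(u^\pm(R)>z)$. We maximize
$$J(\theta)=\int_0^\infty w_+(S_\theta^+(z))\,dz-\int_0^\infty w_-(S_\theta^-(z))\,dz.\tag{1}$$
The utilities $u^\pm(x)=\max\{\pm x,0\}$ are called *linear*.

**Assumption 1.**

(a) The density $\pi_\theta(a|h)$ is positive, measurable in $(a,h)$ and $C^1$ in $\theta$, with $\|\nabla_\theta\log\pi_\theta(a|h)\|\le M_\psi$.

(b) On $[-R_{\max},R_{\max}]$, the utilities are measurable with values in $[0,M_u]$. If $H=\infty$, they also satisfy $|u^\pm(x)-u^\pm(y)|\le K_u|x-y|^\alpha$ there, for some $\alpha\in(0,1]$.

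Part (b) includes the usual power utilities around any reference point.

**Challenges.** When $H=\infty$, the laws $\mathbb P_\theta$ are typically mutually singular and $\sum_t\psi_t$ diverges. There is then no trajectory likelihood to differentiate. Geometric stopping does not help, because it preserves the mean of the return but changes its law. Finally, the standard weights have unbounded derivatives, which amplify small changes in tail probabilities.

## 3 Policy Gradient for CPT-Value Maximization

### 3.1 CPT Policy Gradient Theorem

Our conditions measure the slope of a weight on the scale of odds. For $w$ differentiable on $(0,1)$ and $k\in\mathbb Z$, define
$$I_k=\Big\{p:\ 2^k\le\frac p{1-p}\le2^{k+1}\Big\},\qquad b_k=\sup_{p\in I_k}\underline p\,w'(p).\tag{2}$$
With the convention $e^{-C/0}=0$, the conditions are
$$\sup_k b_k<\infty,\tag{W1}$$
$$\sum_{k\in\mathbb Z}e^{-C/b_k}<\infty\quad\text{for some }C>0.\tag{W2}$$

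**Theorem 2 (Policy gradient for CPT-RL).** *Let Assumption 1 hold. Let $w_+$ and $w_-$ be differentiable on $(0,1)$ and satisfy (W1). If $H=\infty$, let them also satisfy (W2). Then $J$ is Lipschitz and differentiable on $\mathbb R^d$, and*
$$\nabla J(\theta)=\sum_{t<H}\mathbb E_\theta\Big[\big(\phi^+_\theta(R)-\phi^-_\theta(R)\big)\,\nabla_\theta\log\pi_\theta(a_t|h_t)\Big],\tag{3}$$
*where*
$$\phi_\theta^\pm(v)=\int_{\{z:\,0<S_\theta^\pm(z)<1\}}w_\pm'(S_\theta^\pm(z))\,\big(\mathbf 1\{u^\pm(v)>z\}-S_\theta^\pm(z)\big)\,dz.\tag{4}$$
*The variables $\phi_\theta^\pm(R)$ are integrable, and the series (3) converges absolutely.*

We make three comments.

- **Weights covered.** Both conditions hold if $\sum_kb_k<\infty$. This is the case when $w'$ is bounded. It is also the case when $w'$ is continuous on $(0,1)$ and monotone near each endpoint (Appendix A.4), which includes all three standard families.
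- **The price of an infinite horizon.** If $b_k$ eventually decreases as $k\to\pm\infty$, then (W2) says that $\underline p\,w'(p)=O(1/\log\log(1/\underline p))$ near the endpoints. Condition (W1) asks only for $O(1)$. A derivative with one narrow spike in each $I_k$ separates the two.
- **Centering.** If $H<\infty$ and $w_\pm'$ are bounded, the term $-S_\theta^\pm(z)$ only adds a constant baseline, and (3) is the formula of Lepel & Barakat (2026). For singular weights the term is needed. Take the Tversky–Kahneman weight with $\eta=0.61$ and $S^+_\theta(z)=1-z^3$. The uncentered integrand is then of order $z^{-1.17}$ near $0$, so its integral is infinite for every positive gain.

For the converse, the *logistic policy* plays action $1$ with probability $1/(1+e^{-\theta})$ and action $0$ otherwise, whatever the history.

**Theorem 3 (The conditions are necessary).** *Take linear utilities and weights differentiable on $(0,1)$, and fix $(H,\gamma)$. Suppose that one of the weights violates (W1), or that $H=\infty$ and one of them violates (W2). Then there is a two-action MDP with $r_{\max}=1$ on which the logistic policy satisfies*
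$$|J(\theta)-J(0)|/|\theta|\to\infty\qquad(\theta\to0).$$

Theorems 2 and 3 therefore characterize the differentiable weights for which a PG theorem holds under Assumption 1. Two other natural extensions are false.

**Proposition 4 (Rough utilities and average rewards).** *Consider the logistic policy.*

*(a) Let $H=\infty$, $\gamma\in(0,1)$ and $w_\pm(p)=p$. There are continuous monotone utilities and an MDP for which $J$ is not differentiable.*

*(b) Take linear utilities and any weight $w_+$ other than the identity. There is a three-state MDP in which the CPT value of $\frac1T\sum_{t<T}r_t$ converges, as $T\to\infty$, to a nondifferentiable function of $\theta$.*

**Remark 5 (Gaussian policies and kinks).** In Theorem 2, the score bound can be relaxed to
$$\sup_{\theta,h}\ \mathbb E_{a\sim\pi_\theta(\cdot|h)}\exp\big(\|\nabla_\theta\log\pi_\theta(a|h)\|/M_\psi\big)\le2,$$
provided that $b_k$ is replaced by $(1+|k|)b_k$ in (W1) and (W2). This covers the standard weights together with Gaussian policies of fixed variance whose means have bounded gradients. A weight may also have finitely many kinks, which are then omitted from (2). In that case (3) holds at every $\theta$ for which $S^\pm_\theta(z)$ avoids the kinks for almost every $z$.

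The proofs are in Appendix A.

### 3.2 Stochastic PG Algorithm

We describe the algorithm for $H<\infty$. For $H=\infty$, it is run on truncated trajectories. Let $M_{\psi,2}$ bound the Hessian of $\log\pi_\theta$, and put
$$\Psi_\theta(\tau)=\sum_{t<H}\psi_t,\qquad G=\max\{HM_\psi,\sqrt{HM_{\psi,2}}\}.$$

Every event $B$ satisfies $\|\nabla\mathbb P_\theta(B)\|\le G\,\mathbb P_\theta(B)$. This inequality offsets the singularity of $w'$, so we force the estimates to satisfy it too, separately in each tail.

Let $\chi(p)=\min\{1,\max\{0,2-3p\}\}$, so that $\chi(p)+\chi(1-p)=1$. Define
$$f_1^\pm(p)=\chi(p)w_\pm'(p),\qquad f_0^\pm(p)=-\chi(p)w_\pm'(1-p),$$
both zero for $p\ge2/3$. Let $\Pi_r$ be the projection onto the centered ball of radius $r$. Set $\Phi_j^\pm(P,D)=f_j^\pm(P)\,\Pi_{GP}(D)$ if $P>0$, and $\Phi_j^\pm(P,D)=0$ otherwise. With $B^\pm_{1,z}=\{u^\pm(R)>z\}$ and $B^\pm_{0,z}=\{u^\pm(R)\le z\}$, Theorem 2 becomes
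$$\nabla J(\theta)=\sum_\pm\sum_{j=0}^1\pm\int_0^{M_u}\Phi_j^\pm\big(\mathbb P_\theta(B_{j,z}^\pm),\nabla\mathbb P_\theta(B_{j,z}^\pm)\big)\,dz.\tag{5}$$

**Algorithm 1 (Variance-reduced CPT policy gradient).** *Input:* $\theta_0$ and integers $n,q\ge1$. Put $m=\lceil n/q\rceil$. Below, $B$ ranges over the events $B_{j,z}^\pm$. For $k=0,\dots,q^2-1$:

1. If $q$ divides $k$, draw $n$ trajectories $\tau_i$ from $\pi_{\theta_k}$ and set
$$\hat P_k(B)=\frac1n\sum_i\mathbf 1_B(\tau_i),\qquad\hat D_k(B)=\frac1n\sum_i\mathbf 1_B(\tau_i)\Psi_{\theta_k}(\tau_i).$$
2. Otherwise, draw $m$ trajectories from $\pi_{\theta_k}$. With $W_i=\prod_{t<H}\pi_{\theta_{k-1}}(a_t^i|h_t^i)/\pi_{\theta_k}(a_t^i|h_t^i)$, set
$$\hat P_k(B)=\hat P_{k-1}(B)+\frac1m\sum_i\mathbf 1_B(\tau_i)(1-W_i),$$
$$\hat D_k(B)=\hat D_{k-1}(B)+\frac1m\sum_i\mathbf 1_B(\tau_i)\big(\Psi_{\theta_k}(\tau_i)-W_i\Psi_{\theta_{k-1}}(\tau_i)\big).$$
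3. Compute $g_k$ from (5), with $(\hat P_k,\hat D_k)$ in place of $(\mathbb P_\theta,\nabla\mathbb P_\theta)$.
4. Set $\theta_{k+1}=\theta_k+g_k/(Gq\|g_k\|)$, where $0/0=0$.

*Output:* $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{q^2-1}$.

The integrands in step 3 jump only at sampled utility values. Hence $g_k$ is a finite sum over order statistics.

## 4 Convergence and Sample Complexity

**Assumption 6 (Relative smoothness).**

(a) The map $\theta\mapsto\log\pi_\theta(a|h)$ is $C^2$, with $\|\nabla_\theta^2\log\pi_\theta(a|h)\|_{\rm op}\le M_{\psi,2}$.

(b) The weights are $C^2$ on $(0,1)$, with $\underline p\,|w_\pm''(p)|\le L_w(1+w_\pm'(p))$.

Part (b) holds for the smooth weights of Lepel & Barakat (2026) and for the three standard families. It implies (W1) and (W2). Assumptions 1 and 6 are in force in this section, and $C$ denotes constants depending only on $L_w$.

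The rates are governed by
$$\omega(x)=\max_\pm\sup_{0<p<1}\min\big\{\underline p,\sqrt{x\underline p}\big\}\,(1+w_\pm'(p)),\qquad n_\omega(\varepsilon)=\min\{n\ge1:\omega(1/n)\le\varepsilon\}.\tag{6}$$

**Proposition 7 (Gradient estimation).** *For $H<\infty$, each estimate in Algorithm 1 satisfies*
$$\big(\mathbb E\|g_k-\nabla J(\theta_k)\|^2\big)^{1/2}\le CM_uG\,\omega(1/n).$$
*In particular, $g_0$ attains this error from $n$ trajectories.*

**Lemma 8 (Smoothness and truncation).**

*(a) If $H<\infty$, then $\nabla J$ is $CM_uG^2$-Lipschitz.*

*(b) If $H=\infty$ and $J_T$ is the objective with horizon $T$, then*
$$\sup_\theta\|\nabla J(\theta)-\nabla J_T(\theta)\|\le CM_\psi K_uR_{\max}^\alpha\Big(T+\frac1{1-\gamma^\alpha}\Big)\gamma^{\alpha T}.$$

**Theorem 9 (Sample complexity for approximate stationarity).** *Let $H<\infty$. Put $\bar\varepsilon=\varepsilon/(CM_uG)$ with $C$ large enough, and suppose $\bar\varepsilon\le1/4$. With $q=\lceil1/\bar\varepsilon\rceil$ and $n=n_\omega(\bar\varepsilon)$, Algorithm 1 achieves $\mathbb E\|\nabla J(\hat\theta)\|\le\varepsilon$ using at most*
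$$4\,n_\omega(\bar\varepsilon)/\bar\varepsilon$$
*trajectories. For $H=\infty$, running it on $J_T$ with accuracy $\varepsilon/2$ and a suitable $T=O(\log(1/\varepsilon))$ gives the same guarantee for $J$.*

By Markov's inequality, $\lceil\log_2(1/\delta)\rceil$ independent runs include a $2\varepsilon$-stationary output with probability at least $1-\delta$.

We prove one lower bound for all algorithms and a stronger one for black-box algorithms. A *black-box algorithm of radius $\varrho$* does not know the parametrization. In each round it chooses two parameters and receives a fresh trajectory from the first. It also receives the values and derivatives of $\log\pi(a_t|h_t)$ along this trajectory at both parameters. Its queries and output have norm at most $\varrho$. Algorithm 1 started at $0$ is of this kind, with $\varrho=q/G$.

**Theorem 10 (Lower bounds).** *Take linear utilities. There is $c>0$, depending only on the weights, for which the following statements hold. All instances have $H=1$, $r_{\max}\le2$, $M_\psi=1$ and $M_{\psi,2}=2$.*

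*(a) For every $n$ there are two instances with the same known policy class and $d=1$ such that any algorithm using $n$ trajectories has, on one of them,*
$$\mathbb P\big(|J'(\hat\theta)|\ge c\,\omega(1/n)\big)\ge1/3.$$
*Likewise, any estimator of $J'(0)$ errs by at least $c\,\omega(1/n)$ with probability at least $1/3$ on one of them.*

*(b) Suppose one weight has power type $\eta\in(0,1]$. For all small $\varepsilon$ and all $\varrho$, there is a dimension $d$ in which any black-box algorithm of radius $\varrho$ using at most $c\,\varepsilon^{-1-1/\eta}$ trajectories has $\mathbb P(\|\nabla J(\hat\theta)\|>\varepsilon)\ge1/2$ on some instance.*

Proposition 7 and part (a) show that $\omega(1/n)$ is the minimax rate of gradient estimation for every pair of weights satisfying Assumption 6.

**Corollary 11 (Standard weights).** *Let both weights belong to the same standard family, and let $\eta$ be the smaller exponent. For fixed $H<\infty$, the number of trajectories needed for $\varepsilon$-stationarity satisfies:*

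| Weights | Upper bound | Lower bound |
|---|---|---|
| Power type, $\eta>1/2$ | $O(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-1-1/\eta})$, black-box |
| Power type, $\eta\le1/2$ | $O(\varepsilon^{-1-1/\eta})$ | $\Omega(\varepsilon^{-1-1/\eta})$, black-box |
| Prelec | $\exp((1+o(1))\log^{1/\eta}\frac1\varepsilon)$ | the same, all algorithms |

*For $H=\infty$, the upper bounds hold up to polylogarithmic factors.*

The exponents $0.61$ and $0.69$ fitted by Tversky & Kahneman (1992) fall in the first row. Our bounds do not match in that row. The proofs are in Appendix B.

## 5 Related Work

Prashanth et al. (2016) estimate the CPT value under $\eta$-Hölder weights with $O(\varepsilon^{-2/\eta})$ samples and optimize it by a zeroth-order method. Gradients of coherent and distortion risk measures are studied by Tamar et al. (2015), Glynn et al. (2021) and Cao et al. (2026). Pachal et al. (2025) reach second-order stationary points for smooth distortions. We know of no earlier necessary and sufficient condition on the weight.

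Algorithm 1 uses the recursive estimator of Nguyen et al. (2017) and the normalized steps of Fang et al. (2018). Xu et al. (2020) applied this recursion to policy gradients. Zhang et al. (2021) controlled importance weights through short steps and tracked the argument of a nonlinear utility recursively. The exponent $3$ is the familiar one for smooth objectives; see Paczolay et al. (2026) for recent risk-neutral upper bounds and oracle lower bounds. What we add is the treatment of singular weights and the change of exponent at $\eta=1/2$.

Theorem 10(a) uses Le Cam's two-point method. Theorem 10(b) adapts the zero-chains of Carmon et al. (2020), together with the smooth gating and rare revelation of Arjevani et al. (2023).

## 6 Conclusion

We proved the CPT policy gradient theorem for discounted returns on general spaces, identified the differentiable weights for which it holds, and quantified the statistical cost of endpoint singularities. Our optimization guarantees concern stationarity only. It remains open whether $\varepsilon^{-3}$ is optimal under our assumptions when $\eta>1/2$. It is also open whether unrestricted reuse of trajectories can beat $\varepsilon^{-1-1/\eta}$ when $\eta<1/2$.

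## A Proofs for Section 3

The two terms of (1) have the same form, so we treat one and drop the sign. Write $Y=u(R)$ and $S_\theta(z)=\mathbb P_\theta(Y>z)$, and set $w'(0)=w'(1)=0$. Integrals in $z$ are over $[0,M_u]$ unless stated otherwise, and $|E|$ denotes Lebesgue measure.

Let $Y_t=u(\sum_{j<t}\gamma^jr_j)$, which is a function of $h_t$. For $H=\infty$,
$$|Y-Y_t|\le\delta_t:=K_uR_{\max}^\alpha\gamma^{\alpha t}.$$
For $H<\infty$, put $\delta_t=M_u$ when $t<H$. When $t\ge H$, put $Y_t=Y$, $\psi_t=0$ and $\delta_t=0$.

With $q_k=\min\{2^{k+1},2^{-k}\}$, a direct calculation gives
$$q_k/4\le\underline p\le q_k\quad(p\in I_k),\qquad|I_k|\ge q_k/6.\tag{7}$$

### A.1 Proof of Theorem 2: CPT Policy Gradient Theorem

The laws of $h_n$ under $\theta$ and $\theta'$ have likelihood ratio at most $e^{nM_\psi\|\theta-\theta'\|}$. Dominated convergence therefore gives, for bounded measurable $F$,
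$$\mathbb E_\theta[\psi_t\mid h_t]=0,\qquad\nabla\mathbb E_\theta F(h_n)=\mathbb E_\theta\Big[F(h_n)\sum_{t<n}\psi_t\Big],\tag{8}$$
and this gradient is continuous in $\theta$. Define
$$D_{t,\theta}(z)=\mathbb E_\theta[\mathbf 1\{Y>z\}\psi_t],\qquad\Gamma_\theta(z)=w'(S_\theta(z))\sum_t\|D_{t,\theta}(z)\|.$$

**Step 1: localization.** We have $\{Y_t-\delta_t>z\}\subseteq\{Y>z\}\subseteq\{Y_t+\delta_t>z\}$. By (8), subtracting the indicator of either outer event from $\mathbf 1\{Y>z\}$ leaves $D_{t,\theta}(z)$ unchanged. Hence
$$\|D_{t,\theta}(z)\|\le\min\Big\{\mathbb E_\theta\big[\mathbf 1\{z<Y\le z+2\delta_t\}\|\psi_t\|\big],\ \mathbb E_\theta\big[\mathbf 1\{z-2\delta_t<Y\le z\}\|\psi_t\|\big]\Big\}.\tag{9}$$
In particular $\int\|D_{t,\theta}\|\,dz\le2M_\psi\delta_t$. So $D_\theta=\sum_tD_{t,\theta}$ converges absolutely in $L^1(dz)$.

**Step 2: uniform integrability.** Partition $\{z:0<S_\theta(z)<1\}$ into the intervals $Z_k$ on which $2^k\le S_\theta/(1-S_\theta)<2^{k+1}$. Put
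$$B_k=\bigcup_{z\in Z_k}\{Y>z\}\quad(k<0),\qquad B_k=\bigcup_{z\in Z_k}\{Y\le z\}\quad(k\ge0).$$
These unions are monotone, so $\mathbb P_\theta(B_k)\le q_k$ by (7). Also $w'(S_\theta)\le4b_k/q_k$ on $Z_k$.

Use the first bound in (9) for $k<0$ and the second for $k\ge0$. For fixed $Y$, the indicator vanishes outside a $z$-interval of length $2\delta_t$. For $z\in Z_k$, it vanishes off $B_k$. Thus every measurable $E\subseteq Z_k$ satisfies
$$\int_Ew'(S_\theta)\|D_{t,\theta}\|\,dz\le\frac{4b_k}{q_k}\,\mathbb E_\theta[\mathbf 1_{B_k}\|\psi_t\|]\min\{|E|,2\delta_t\}\le4M_\psi b_k\min\{|E|,2\delta_t\}.\tag{10}$$

Now let $E\subseteq[0,M_u]$ be measurable, and put $\kappa=\sup_kb_k$. If $H<\infty$, then (10) gives $\int_E\Gamma_\theta\le4M_\psi H\kappa|E|$.

If $H=\infty$, fix $K>0$ and apply (10) to each $E\cap Z_k$ with $b_k>0$. Bound the minimum by $|E\cap Z_k|$ for the at most $K/b_k+1$ times $t<K/b_k$, and by $2\delta_t$ for the other times. This gives
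$$\int_E\Gamma_\theta\,dz\le4M_\psi\Big[(K+\kappa)|E|+\frac{2\kappa\delta_0}{1-\gamma^\alpha}\sum_k\gamma^{\alpha K/b_k}\Big].\tag{11}$$
By (W2), the last sum is finite for large $K$. By dominated convergence, it tends to $0$ as $K\to\infty$. In both cases, the family $\{\Gamma_\theta:\theta\in\mathbb R^d\}$ is bounded in $L^1$ and uniformly integrable.

**Step 3: differentiating the survival function.** By (8), the gradient of $S_\theta^n(z)=\mathbb P_\theta(Y_n>z)$ is $D^n_\theta(z)=\mathbb E_\theta[\mathbf 1\{Y_n>z\}\sum_{t<n}\psi_t]$. The map $\theta\mapsto D_\theta^n$ is continuous into $L^1$. Uniformly in $\theta$,
$$\|S_\theta^n-S_\theta\|_{L^1}\le\delta_n\to0,\qquad\|D_\theta^n-D_\theta\|_{L^1}\le M_\psi\Big(n\delta_n+2\sum_{t\ge n}\delta_t\Big)\to0.$$
Hence $\theta\mapsto D_\theta$ is continuous into $L^1$. Passing to the limit in the fundamental theorem of calculus gives, for all $\theta$ and $v$,
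$$S_{\theta+v}-S_\theta=\int_0^1\langle D_{\theta+sv},v\rangle\,ds\quad\text{in }L^1.\tag{12}$$

**Step 4: bounding the increments.** Fix $\theta$ and $v$, and put
$$F_z(s)=S_\theta(z)+\int_0^s\langle D_{\theta+s'v}(z),v\rangle\,ds'.$$
By (12) and Fubini's theorem, the following holds for almost every $z$. The function $F_z$ is absolutely continuous, and $F_z(s)=S_{\theta+sv}(z)$ for $s=0$, for $s=1$ and for almost every $s\in(0,1)$.

Let $w_\epsilon$ be $w$ with its argument clipped to $[\epsilon,1-\epsilon]$. It is Lipschitz by (W1). So $w_\epsilon\circ F_z$ is absolutely continuous, with derivative at most $w'(F_z)|F_z'|$ in absolute value almost everywhere. Integrating and letting $\epsilon\to0$ yields
$$|w(S_{\theta+v}(z))-w(S_\theta(z))|\le\|v\|\int_0^1\Gamma_{\theta+sv}(z)\,ds\quad\text{for a.e. }z.\tag{13}$$

**Step 5: passing to the limit.** Take any nonzero vectors $v_j\to0$, and set
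$$e_j=\|v_j\|^{-1}\big[w(S_{\theta+v_j})-w(S_\theta)-w'(S_\theta)\langle D_\theta,v_j\rangle\big].$$
By (13) and Step 2, the sequence $(e_j)$ is uniformly integrable.

By Step 3, $\|v_j\|^{-1}(S_{\theta+v_j}-S_\theta-\langle D_\theta,v_j\rangle)\to0$ in $L^1$, hence almost everywhere along a subsequence. Along it, $e_j(z)\to0$ for almost every $z$ with $0<S_\theta(z)<1$, because $w$ is differentiable at $S_\theta(z)$.

Consider the remaining $z$. The laws of $Y_n$ are equivalent for all parameters, and $|Y-Y_n|\le\delta_n\to0$. So the essential infimum $y_-$ and supremum $y_+$ of $Y$ do not depend on the parameter. On $(y_-,y_+)$ we have $0<S_\theta<1$. Outside $[y_-,y_+]$ we have $e_j=0$.

Vitali's theorem gives $\int e_j\,dz\to0$ along the subsequence. Since $(v_j)$ was arbitrary, $\int w(S_\theta)\,dz$ is differentiable, and
$$\nabla\!\int w(S_\theta)\,dz=\sum_t\int w'(S_\theta)D_{t,\theta}\,dz.\tag{14}$$
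Step 2 gives absolute convergence and the Lipschitz property. Finally,
$$\mathbb E_\theta\int w'(S_\theta)\,|\mathbf 1\{Y>z\}-S_\theta|\,dz=2\int w'(S_\theta)S_\theta(1-S_\theta)\,dz\le2\kappa M_u.$$
So $\phi_\theta(R)$ is integrable. By Fubini's theorem and $\mathbb E_\theta\psi_t=0$, the $t$-th term of (14) equals $\mathbb E_\theta[\phi_\theta(R)\psi_t]$. ∎

### A.2 Proof of Theorem 3: Necessity

Negating the rewards exchanges gains and losses, so we may assume that the offending weight is $w=w_+$.

We build returns $R=\sum_ic_i\mathbf 1_{A_i}$, where $c_i>0$, $\sum_ic_i=1$, and the events $A_i$ are totally ordered by inclusion. Then
$$J(\theta)=\sum_ic_i\,w(\mathbb P_\theta(A_i)).$$
For finite sums this is immediate from (1). It passes to the limit because the gain term is $1$-Lipschitz in the supremum norm of the return.

Each $\mathbb P_\theta(A_i)$ will increase with $\theta$ and equal some $p_i\in(0,1)$ at $\theta=0$. All difference quotients are then nonnegative, so Fatou's lemma gives
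$$\liminf_{\theta\to0}\frac{J(\theta)-J(0)}\theta\ge\sum_ic_i\,w'(p_i)\,\partial_\theta\mathbb P_\theta(A_i)\big|_{\theta=0}.\tag{15}$$
In both constructions, the initial state contains a variable $U$ uniform on $(0,1)$.

**Failure of (W1).** For $i\ge1$, choose $p_i$ with $\underline{p_i}\,w'(p_i)\ge4^i$. Put $c_i=2^{-i}$ and $A_i=\{(U+1-a_0)/2<p_i\}$. Pay $R$ at time $0$ and nothing afterwards. Then $\mathbb P_0(A_i)=p_i$, with derivative $\underline{p_i}/2$. So the sum in (15) diverges.

**Failure of (W2).** Assume (W1). Suppose first that $\sum_{k<0}e^{-C/b_k}=\infty$ for every $C$.

For any $L>0$ and $k_0\le0$, there are arbitrarily large integers $N$ such that at least $N^2$ indices $k<k_0$ satisfy $b_k>L/\log N$. Otherwise, for all large $N$, fewer than $N^2$ of the numbers $e^{L/b_k}$ with $k<k_0$ would lie below $N$. Grouping them dyadically would give $\sum_{k<k_0}e^{-3L/b_k}<\infty$, a contradiction.

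We proceed in stages $j=1,2,\dots$. At stage $j$, let $k_0$ be the smallest index kept so far, with $k_0=0$ initially. Apply the observation with $L=4^j$. Take $N$ so large that $T=\lfloor\log N/\log(1/\gamma)\rfloor$ lies in $[1,N-3]$. List $N^2$ of the resulting indices in decreasing order, and keep every $N$-th one. The $N$ kept indices are at distance at least $N$ from one another and from $k_0$.

For each kept index $k$, choose $p_k\in I_k$ with $p_kw'(p_k)>4^j/\log N$. Set $c_k=2^{-j}/N$ and $T_k=T$, and define
$$\Lambda_k=\Big(\frac{p_k}2,\ \frac{(1+2^{T})p_k}2\Big),\qquad A_k=\{U\le p_k/2\}\cup\{U\in\Lambda_k,\ a_0=\dots=a_{T-1}=1\}.$$
By (7), $\Lambda_k\subseteq(2^{k-2},2^{k+T+1})$. The spacing therefore makes these intervals disjoint subsets of $(0,1)$, across all stages. Hence the events $A_k$ are nested. Moreover,
$$\mathbb P_\theta(A_k)=\frac{p_k}2\Big[1+\Big(\frac2{1+e^{-\theta}}\Big)^{T_k}\Big].$$
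At $\theta=0$ this equals $p_k$ and has derivative $p_kT_k/4$.

Let the state record $U$, the time, and whether all past actions were $1$. At time $0$, pay $\sum_kc_k\mathbf 1\{U\le p_k/2\}$. At time $T_k$, pay $c_k\gamma^{-T_k}\le1$ if $U\in\Lambda_k$ and all past actions were $1$. The discounted return is $\sum_kc_k\mathbf 1_{A_k}$. Stage $j$ contributes at least
$$2^{-j}\cdot\frac{4^j}{\log N}\cdot\frac T4\ge\frac{2^j}{8\log(1/\gamma)}$$
to (15), so the sum diverges.

In the remaining case, $\sum_{k\ge0}e^{-C/b_k}=\infty$ for every $C$. Apply the construction to $\tilde w(p)=1-w(1-p)$, for which $b_k(\tilde w)=b_{-1-k}(w)$. Call the resulting objective $\tilde J$. Now use the rewards $1-r_0,-r_1,-r_2,\dots$. The return becomes $1-R$, whose value under $w$ is $1-\tilde J$. ∎

### A.3 Proof of Proposition 4

(a) Start in state $j\ge1$ with probability $2^{-j}$, and let $n_j=64^j+1$. At time $n_j$, pay $1$ if most of the first $n_j$ actions were $1$. All other rewards are zero. The state keeps the required counters.

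Take $u^-=0$ and a continuous nondecreasing $u^+$ with $u^+(0)=0$ and $u^+(\gamma^{n_j})=2^{-j}$. Then $J(\theta)=\sum_j4^{-j}\mu_{n_j}(\theta)$, where $\mu_n$ is the probability of a majority among $n$ actions. Each $\mu_n$ is increasing, and
$$\mu_n'(0)=\frac n4\binom{n-1}{(n-1)/2}2^{1-n}\asymp\sqrt n.$$
By Fatou's lemma, the difference quotient of $J$ at $0$ tends to infinity.

(b) A continuous additive weight is the identity. So there are $p_1,p_2>0$ with $p_1+p_2\le1$ and $w_+(p_1+p_2)\ne w_+(p_1)+w_+(p_2)$. Take three absorbing states with initial probabilities $p_1$, $p_2$ and $1-p_1-p_2$. Their rewards under action $a$ are $a$, $1/2$ and $0$.

The average reward converges almost surely to $x=1/(1+e^{-\theta})$, to $1/2$ or to $0$, respectively. By bounded convergence, the CPT value tends to
$$\begin{cases}\tfrac12w_+(p_1+p_2)+(x-\tfrac12)w_+(p_1),&x\ge\tfrac12,\\ x\,w_+(p_1+p_2)+(\tfrac12-x)w_+(p_2),&x\le\tfrac12.\end{cases}$$
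The two slopes at $x=1/2$ differ. ∎

### A.4 Proofs of the First Comment and Remark 5

**Monotone derivatives.** Let $w'$ be continuous on $(0,1)$ and monotone near each endpoint. For large $|k|$, we have $w'\ge\sup_{I_k}w'\ge b_k/q_k$ throughout one of $I_{k-1}$ and $I_{k+1}$. By (7), $w$ increases by at least $b_k/12$ on that interval. Hence $\sum_kb_k<\infty$. This implies (W1), and also (W2) because $e^{-1/b}\le b$.

**Unbounded scores.** The density of $h_n$ is continuous in $\theta$ as an element of $L^1$, by Scheffé's lemma. So is its gradient, because the scores are pointwise continuous and have uniformly exponential tails. The same holds for each $\pi_\theta(\cdot|h)$. This gives (8).

By Jensen's inequality, $\mathbb E_\theta[\mathbf 1_B\|\psi_t\|]\le M_\psi\mathbb P_\theta(B)\log(2/\mathbb P_\theta(B))$. For $B=B_k$, this is at most $2M_\psi(1+|k|)q_k$. Thus (10) holds with $2(1+|k|)b_k$ in place of $b_k$. Steps 1 and 3 need only $\mathbb E_\theta\|\psi_t\|\le M_\psi$. The final use of Fubini's theorem is justified by $|\mathbf 1\{Y>z\}-S_\theta(z)|\le\mathbf 1_{B_k}+q_k$ for $z\in Z_k$. The standard weights qualify because $b_k=O(e^{-c|k|^\eta})$ for some $c>0$.

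**Kinks.** Set $w'=0$ at the kinks. An absolutely continuous function has zero derivative almost everywhere on each level set, so (13) still holds. Step 5 needs $w$ to be differentiable at $S_\theta(z)$ only for almost every $z$. ∎

## B Proofs for Section 4

Write $\bar w=1+w'$ and $V(p)=p+w(p)$. Assumption 6(b) says that $|(\log\bar w)'(p)|\le L_w/\underline p$. Hence
$$e^{-L_w}\le\bar w(p')/\bar w(p)\le e^{L_w}\qquad\text{whenever }|p'-p|\le\underline p/2.\tag{16}$$
Integrating $V'=\bar w$ shows that, for $p\in(0,1)$ with $p\in[a,b]\subseteq[0,1]$,
$$\bar w(p)\min\{b-a,\underline p\}\le2e^{L_w}\,(V(b)-V(a)).\tag{17}$$
Taking $[a,b]=I_k$ and using (7) gives $\sum_kb_k\le C$. Therefore (W1) and (W2) hold, $\omega(1)\le C$, and $\omega(x)\to0$ as $x\to0$.

Let $f$ be any of the functions $f_j^\pm$, and let $\Phi$ be the corresponding $\Phi_j^\pm$. The function $f$ is locally Lipschitz on $(0,\infty)$ and vanishes beyond $2/3$. Since $\underline p\ge p/2$ for $p\le2/3$, Assumption 6(b) and (6) give
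$$|f(p)|+p|f'(p)|\le\frac{C\omega(x)}{\min\{p,\sqrt{xp}\}}\qquad(x>0),\tag{18}$$
with one-sided derivatives at the corners of $\chi$.

### B.1 Proof of Proposition 7: Gradient Estimation

**Lemma 12.** *Let $P\in(0,1]$ and $\|D\|\le GP$. For any $\hat P\in\mathbb R$ and $\hat D\in\mathbb R^d$, put $\Delta=|\hat P-P|+\|\hat D-D\|/G$. Then, for every $x>0$,*
$$\|\Phi(\hat P,\hat D)-\Phi(P,D)\|\le CG\,\omega(x)\big(1+\Delta/\sqrt{xP}\big).$$

*Proof.* By the projection and (18), $\|\Phi(p,\cdot)\|\le CG\omega(x)(1+\sqrt{p/x})$ for $p>0$. So the left side is at most $CG\omega(x)(1+\sqrt{(P+\Delta)/x})$. This suffices if $\Delta>P/2$, since then $P+\Delta\le6\Delta^2/P$. It also suffices if $\Delta\le P/2$ and $P\le2x$, since then $P+\Delta\le3x$.

In the remaining case, every point between $P$ and $\hat P$ is at least $P/2\ge x$. Also $\|\Pi_{G\hat P}(\hat D)-D\|\le G\Delta$. By (18), the left side is at most
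$$|f(\hat P)|\,G\Delta+|f(\hat P)-f(P)|\,GP\le CG\omega(x)\Delta/\sqrt{xP}.\qquad∎$$

Fix $B=B_{j,z}^\pm$, and write $P_k=\mathbb P_{\theta_k}(B)$ and $D_k=\nabla\mathbb P_{\theta_k}(B)$. If $B$ is null for one parameter, it is null for all, and its estimates vanish almost surely. Assume that it is not null.

Let $k_0\le k$ be the last multiple of $q$, and condition on $\theta_{k_0}$. The iterates from $k_0$ to $k$ stay within distance $1/G$ of $\theta_{k_0}$. Therefore $P_l/P_{k_0}\in[1/e,e]$ for $k_0\le l\le k$. Each step has length at most $1/(Gq)$, so
$$|1-W_i|\le2/q,\qquad\|\Psi_{\theta_l}-W_i\Psi_{\theta_{l-1}}\|\le3G/q.$$

Given the past, the increments in step 2 are unbiased for $P_l-P_{l-1}$ and $D_l-D_{l-1}$. The errors are thus martingales. Adding conditional variances gives
$$\mathbb E|\hat P_k-P_k|^2\le\frac{P_{k_0}}n+q\cdot\frac{4eP_{k_0}}{mq^2}\le\frac{(1+4e)P_{k_0}}n,\qquad\mathbb E\|\hat D_k-D_k\|^2\le\frac{(1+9e)G^2P_{k_0}}n.$$
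Since $P_k\ge P_{k_0}/e$, the quantity $\Delta$ of Lemma 12 satisfies $\mathbb E[\Delta^2/P_k]\le C/n$.

Apply the lemma with $x=1/n$. Each integrand of (5) is then estimated with root mean square error at most $CG\omega(1/n)$. Minkowski's integral inequality completes the proof. ∎

### B.2 Proof of Lemma 8: Smoothness and Truncation

(a) Let $P=\mathbb P_\theta(B)>0$. Then $\|\nabla P\|\le GP$. Also $\nabla^2P=\mathbb E_\theta[\mathbf 1_B(\Psi_\theta\Psi_\theta^\top+\nabla\Psi_\theta)]$ has norm at most $2G^2P$. So $\theta\mapsto f(P)\nabla P$ has local Lipschitz constant at most $G^2(P^2|f'(P)|+2P|f(P)|)$. By (18) with $x=1$, this is at most $CG^2$. Integrating in (5) proves the claim.

(b) Fix $\theta$ and one sign, and write $S=S_\theta$. Put $Q_\delta(z)=V(S(z-\delta))-V(S(z+\delta))$. As $V\circ S$ decreases from $2$ to $0$, we have $\int_{\mathbb R}Q_\delta\,dz=4\delta$.

*Times $t\ge T$.* By (9),
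$$\|D_{t,\theta}(z)\|\le M_\psi\min\{S(z),\ 1-S(z),\ S(z-2\delta_t)-S(z+2\delta_t)\}.$$
So (17) gives $w'(S)\|D_{t,\theta}\|\le CM_\psi Q_{2\delta_t}$. These times contribute at most $CM_\psi\delta_T/(1-\gamma^\alpha)$ to (14).

*Times $t<T$.* Fix $z$, and put $p=S(z)$ and $p'=\mathbb P_\theta(Y_T>z)$. Both lie in $[a,b]=[S(z+\delta_T),S(z-\delta_T)]$. Put $D=\sum_{t<T}D_{t,\theta}(z)$ and $D'=D_\theta^T(z)$, as defined in Step 3 of Appendix A.1. Then
$$\|D\|\le TM_\psi\underline p,\qquad\|D'\|\le TM_\psi\underline{p'},\qquad\|D-D'\|\le TM_\psi(b-a).$$
We claim that
$$\|w'(p)D-w'(p')D'\|\le CTM_\psi Q_{\delta_T}(z).$$

If $b-a\ge\underline p/2$, then $\underline p$ and $\underline{p'}$ are at most $3(b-a)$, and (17) bounds each term separately. Otherwise, (16) gives $w'\le C\bar w(p)$ and $|w''|\le C\bar w(p)/\underline p$ on $[a,b]$. The left side is then at most
$$|w'(p)-w'(p')|\,\|D\|+w'(p')\|D-D'\|\le CTM_\psi\bar w(p)(b-a),$$
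and (17) applies again.

Integrating the claim gives $CTM_\psi\delta_T$. By (14), $\int w'(p')D'\,dz$ is the corresponding term of $\nabla J_T$. Adding the two contributions proves (b). ∎

### B.3 Proof of Theorem 9: Total Sample Complexity

Let $s=1/(Gq)$ and $e_k=g_k-\nabla J(\theta_k)$. We have
$$\langle\nabla J(\theta_k),g_k/\|g_k\|\rangle\ge\|\nabla J(\theta_k)\|-2\|e_k\|,$$
also when $g_k=0$. Lemma 8(a) then yields
$$J(\theta_{k+1})\ge J(\theta_k)+s\|\nabla J(\theta_k)\|-2s\|e_k\|-CM_uG^2s^2.$$
Sum over $k<q^2$, and use $|J|\le M_u$ and Proposition 7. This gives
$$\mathbb E\|\nabla J(\hat\theta)\|\le CM_uG\big(1/q+\omega(1/n)\big),$$
which is at most $\varepsilon$ when the constant defining $\bar\varepsilon$ is large enough.

Taking $p=1/2$ in (6) shows that $\omega(1/n)\ge1/(2\sqrt n)$, so $n\ge q$. The number of trajectories is therefore at most $q(2n+q)\le3qn\le4n/\bar\varepsilon$.

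For $H=\infty$, choose $T$ so that the bound in Lemma 8(b) is at most $\varepsilon/2$. ∎

### B.4 Proof of Theorem 10: Lower Bounds

By negating rewards, we may assume that the relevant weight is $w=w_+$. In both constructions, the action probabilities lie in $[1/4,3/4]$, and their gradients and Hessians have norm at most $1/4$. This gives the stated $M_\psi$ and $M_{\psi,2}$.

**Part (a).** We first find $p$ with
$$w'(p)\ge1,\qquad\min\{\underline p,\sqrt{\underline p/n}\}\,\bar w(p)\ge c_1\omega(1/n),$$
where $c_1>0$ depends only on $w$. Take a point attaining at least half the supremum in (6). If $w'<1$ there, then $\omega(1/n)\le4/\sqrt n$. In that case use instead a fixed point with $w'=1$, which exists by the mean value theorem.

Put $\xi=\min\{1,(n\underline p)^{-1/2}\}/(4+L_w)$. Within distance $\xi\underline p/8$ of $p$, the function $\log\bar w$ changes by at most $1/4$. On this interval, $w'\ge\frac34\bar w(p)-1\ge\frac14\bar w(p)$.

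The MDP has six states and actions $\{0,1\}$. Two states pay $1$ and $0$ regardless of the action. They have initial probabilities $p-\underline p/2$ and $1-p-\underline p/2$, and the policy is uniform there. In state $s\in\{0,1,2,3\}$, the reward equals the action and $\pi_\theta(1|s)=\frac12+\frac14\sin(\theta+s\pi/2)$. In instance $i\in\{0,1\}$, state $s$ has initial probability
$$\tfrac14\underline p\,\big(1+\xi\mathbf 1\{s=i\}-\xi\mathbf 1\{s=i+2\}\big).$$
Therefore
$$J_i(\theta)=w\big(p+\tfrac18\xi\underline p\sin(\theta+i\pi/2)\big),\qquad|J_i'(\theta)|\ge\tfrac1{32}\xi\underline p\,\bar w(p)\,|\cos(\theta+i\pi/2)|.$$
For small enough $c$, every $\theta$ satisfies $\max_i|J_i'(\theta)|\ge c\,\omega(1/n)$. Also $J_1'(0)=0$ and $J_0'(0)\ge2c\,\omega(1/n)$. So no answer to either task succeeds on both instances.

The instances differ only in their initial distributions. The Kullback–Leibler divergence between these is at most the $\chi^2$-divergence, which is at most $2\underline p\xi^2$. By Pinsker's inequality, the laws of $n$ rounds are within total variation $\xi\sqrt{n\underline p}\le1/4$. Hence any algorithm fails with probability at least $3/8$ on one instance.

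**Part (b).** Fix smooth functions on $\mathbb R$ as follows:

- $\varphi$ is nondecreasing, zero on $[-1,1]$, locally constant outside $[-6,6]$, and has $\varphi'(x)\ge1$ for $2\le|x|\le5$;
- $\beta(x)=x$ on $[-2,2]$, and $\beta=0$ outside $[-3,3]$;
- $\zeta=1$ on $[-4,4]$, and $\zeta=0$ outside $[-5,5]$;
- $\nu(0)=1$, and $\nu=0$ on $[1/2,\infty)$.

For $x\in\mathbb R^K$, put $Q_i(x)=\sum_{j<i}\zeta(x_j)^2$ and
$$F_1(x)=\frac1K\sum_{i=1}^K\varphi(x_i),\qquad F_2(x)=\sum_{i=1}^K\beta(x_i)\,\nu(Q_i(x)).$$
Near any point, only one term of $F_2$ can be nonzero, namely that of the first $i$ with $|x_i|<4$. Moreover, $\|\nabla Q_i\|\le2\|\zeta'\|_\infty\sqrt{Q_i}$, and $\nabla^2Q_i$ is diagonal with bounded entries. So $F_1$, $F_2$, their gradients and their Hessians are bounded by a constant $c_0$ independent of $K$.

*The instance.* State $2$ has a small initial probability $p$, and state $1$ has probability $1-p$. In state $s$, action $a\in\{0,1\}$ pays $sa$. Action $1$ has probability $\frac12+F_s(x)/(4c_0)$. Then
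$$J=w(\mathbb P(R=2))+w(\mathbb P(R\ge1)),$$
where the two probabilities lie in $[p/4,3p/4]$ and $[1/4,3/4]$. Consequently,
$$\partial_iJ=A(x)\,\partial_iF_2(x)+B(x)\,\varphi'(x_i)/K,\qquad A(x)\asymp p^\eta,\quad B(x)\asymp1.$$
Choose $p\asymp\varepsilon^{1/\eta}$ so that $A>\varepsilon$ everywhere. Then choose $K\asymp1/\varepsilon$ so that $B/K\ge(1+c_0)A$ everywhere.

We claim that $\|\nabla J\|>\varepsilon$ whenever $|x_K|<2$. If some $|x_i|\in[2,5]$, then $\partial_iJ\ge B/K-c_0A\ge A$. Otherwise take the first $i$ with $|x_i|<2$. All earlier coordinates exceed $5$ in absolute value, so $F_2=x_i$ locally. Again $\partial_iJ\ge A$.

*Hiding the coordinates.* Let $N=\lfloor K/(4p)\rfloor\asymp\varepsilon^{-1-1/\eta}$ be the number of rounds. Split $\theta$ into $K$ blocks, each of size $d_0\ge4(2N+1)\varrho^2$. Let $x_i$ be a uniformly random coordinate of block $i$, chosen independently across blocks.

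Consider a modified interaction. In each round, let $k$ count the earlier rounds that started in state $2$. The modified policy replaces $x_j$ by $0$ for $j>k$ if the current state is $1$, and for $j>k+1$ if it is $2$.

In this interaction, the queries of a round are independent of the hidden coordinates in blocks $j>k$. The same holds for the output, with $k$ counted over all rounds. A vector of norm at most $\varrho$ has at most $\varrho^2$ entries of absolute value at least $1$. Therefore, with probability at least $1-(2N+1)\varrho^2/d_0\ge3/4$, every query and the output satisfy $|x_j|<1$ for all $j>k$.

Near such a point, $F_1$ depends only on $x_1,\dots,x_k$, and $F_2$ only on $x_1,\dots,x_{k+1}$. On this event, the true and modified interactions thus coincide. By Markov's inequality, state $2$ occurs fewer than $K$ times with probability at least $3/4$. So with probability at least $1/2$, the output has $|x_K|<1$, and hence $\|\nabla J\|>\varepsilon$. Some fixed choice of the hidden coordinates attains this failure probability. ∎

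### B.5 Proof of Corollary 11

For the first two families, differentiation gives $w'\asymp\underline p^{\,\eta-1}$ and $|w''|=O(\underline p^{\,\eta-2})$. So Assumption 6(b) holds, and
$$\omega(x)\asymp\sup_{p\le1/2}\min\{p^\eta,\sqrt x\,p^{\eta-1/2}\}\asymp x^{\min\{\eta,1/2\}}.$$

The Prelec weight satisfies the same derivative estimates near $1$. Near $0$, put $\ell=\log(1/p)$. Then
$$pw'(p)=\eta\ell^{\eta-1}e^{-\ell^\eta},\qquad\frac{pw''(p)}{w'(p)}=-1+\eta\ell^{\eta-1}+\frac{1-\eta}\ell,$$
so Assumption 6(b) holds. For small $p$, the function $pw'(p)$ increases and $\sqrt p\,w'(p)$ decreases. Hence $\omega(x)\asymp xw'(x)$ as $x\to0$, and
$$\log n_\omega(\varepsilon)=(1+o(1))\log^{1/\eta}(1/\varepsilon).$$

Substitute these estimates into Theorems 9 and 10. The hard instances extend to any horizon by adding an absorbing state with zero reward. For $H=\infty$, truncation gives $G=O(\log(1/\varepsilon))$. In the Prelec case, this factor and the extra factor $1/\varepsilon$ are absorbed in the $o(1)$ term, because $1/\eta>1$. ∎
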